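\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}

\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{The logarithmic cost of non-monotonic missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete sample of size $n$ on the unit cube is supplemented by incomplete samples, missing completely at random, to give $N$ cases in all. We ask how closely the efficiency bound of \citet{berrett} for the mean of a Lipschitz function can be approached, assuming only that regressions of Lipschitz functions on the observed variables are $\beta$-H\"older for some $\beta<1$. With comparable sample sizes, the minimax excess risk is polynomially small when the observation patterns are nested. For every other collection of patterns it can be as large as a negative power of $\log n$. For a mean response, with two covariates recorded separately in incomplete samples of equal size at least $n$, we find the exact order of the excess risk simultaneously for all $N$. When $p=n/N$ is fixed it is $(\log n)^{-\gamma}$, where $\gamma=4\,\mathrm{artanh}(\sqrt p)/\log(1/\beta)$. In the same problem, among distributions whose efficiency bound is at most $1/N$, the minimax mean squared error has order $1/N+1/\{n(\log\log n)^2\}$. The lower bounds apply to all estimators. The upper bounds are attained by an unbiased estimator that requires no knowledge of the smoothness.
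\end{abstract}

\section{Introduction}

Records of a few variables are often much cheaper than records of all of them. Efficiency bounds are the usual way to measure what such incomplete records are worth, and the bounds can be very favourable. If a response is an additive function of two covariates, with bounded components, then separate samples of the two covariates reduce the bound for its mean to the order that it would have if every case were complete.

Whether these gains can be realised is well understood when the sets of recorded variables are nested. The efficient influence function is then a finite combination of regression functions, and it is enough to estimate these consistently \citep{zhang,berrett}. Without nesting, it is an infinite series of regressions of regressions \citep{rrz,tsiatis}. \citet{berrett} identified its variance with the value of a penalised generalised ANOVA problem and constructed an efficient estimator for arbitrary patterns. His analysis requires conditional distributions to be H\"older continuous in total variation, which keeps every term of the series as smooth, in exponent, as the first.

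Continuity in total variation is much more than is needed for the regression functions themselves to be smooth. Its constant can also blow up as the variables approach a deterministic relationship, which is where incomplete data can be most useful. In this paper we assume smoothness of the regressions alone. For nested patterns, the bound is still approached at a polynomial rate. For other patterns, we show that no estimator can in general do better than one that uses about $\log\log n$ terms of the series. Berrett's efficiency theorem survives in this model, but the convergence becomes logarithmic, and the bound can misstate the rate of estimation once the incomplete samples are larger than $n(\log\log n)^2$.

\subsection{Formal setting and contributions}

Let $X$ have density $f$ on $[0,1]^d$ and let $\bbS$ be a non-empty collection of non-empty proper subsets of $[d]=\{1,\ldots,d\}$. We observe a sample $\cD$ of $n$ copies of $X$ and, for each $S\in\bbS$, a sample $\cD_S$ of $n_S$ copies of $X_S=(X_j:j\in S)$. All observations are independent. This is the model of \citet{berrett} without distributional shifts. We call $\bbS$ \emph{monotonic} if it is totally ordered by inclusion, and we write
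\[
 N=n+\sum_{S\in\bbS}n_S,\qquad p=\frac nN,\qquad \lambda_S=\frac{n_S}{n},\qquad \Lambda=\sum_{S\in\bbS}\lambda_S=\frac1p-1 .
\]
In our theorems $\lambda_S\geq1/\lambda_0$ for a fixed $\lambda_0\geq1$. There is no upper bound on $\lambda_S$ unless one is stated.

The target is $\theta=\bbE\,a(X)$, where $a$ is a known member of the set $\cA$ of $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$. For square-integrable functions $\alpha_S$ of $x_S$, put
\begin{equation}\label{eq:L}
 \cL(\alpha)=\bbE\Bigl[\Bigl\{a(X)-\theta-\sum_{S\in\bbS}\alpha_S(X_S)\Bigr\}^2\Bigr]+\sum_{S\in\bbS}\frac{\bbE\{\alpha_S(X_S)^2\}}{\lambda_S}.
\end{equation}
This has a unique minimiser $\alpha^*$, whose components have mean zero. Write $\cL^*=\cL(\alpha^*)$ and $V(f)=\cL^*/p$. The oracle estimator
\begin{equation}\label{eq:oracle}
 \theta^*=\frac1n\sum_{x\in\cD}\Bigl\{a(x)-\sum_{S\in\bbS}\alpha^*_S(x_S)\Bigr\}+\sum_{S\in\bbS}\frac1{n_S}\sum_{x\in\cD_S}\alpha_S^*(x)
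\end{equation}
is unbiased with variance $V(f)/N$. This variance is the efficiency bound of \citet[Theorem~1]{berrett}. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main} we give the exact order of the minimax excess over this bound in a basic problem with two patterns, for H\"older exponents below one and uniformly in $N$ (Theorem~\ref{thm:main}). We deduce the minimax rate for the mean squared error itself (Corollary~\ref{cor:mse}).
\item In Section~\ref{sec:lower} we construct the distributions behind the lower bound. They pass a single bit back and forth between two covariates, at finer and finer scales.
\item In Section~\ref{sec:upper} we give an estimator that attains the upper bound for every collection of patterns.
\item In Section~\ref{sec:ext} we show that logarithmic rates occur for every non-monotonic $\bbS$, find the exact exponent for any two patterns with comparable sample sizes, and treat Lipschitz regressions.
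\end{itemize}
Proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related work}

The closest work is that of \citet{berrett}, from which we take the objective~\eqref{eq:L} and the cross-fitted form of the estimator. Under his total variation condition, with compact support and fixed $\lambda_S$, his Theorem~15 gives a polynomially small excess risk. His lower bound is asymptotic at a fixed distribution and does not address the excess. \citet{xu} avoid compositions of regressions by means of a closed-form approximation and bound the resulting loss of efficiency. For two known marginal distributions, \citet{brw} construct efficient estimators and \citet{liu} give non-asymptotic upper bounds on finite alphabets. We know of no earlier lower bound showing that these compositions limit the accuracy of every estimator.

It is known that information bounds need not be attainable \citep{rb,rr}, and we borrow from that work the device of hiding random labels in more cells than there are observations. In those examples, and in the theory of \citet{robins08}, the difficulty is that nuisance functions are too rough. Here the missingness mechanism is known and each regression of a Lipschitz function can be estimated at a polynomial rate. Our smoothness condition is the one used in distributional regression by \citet{dombry}, who obtain polynomial minimax rates for the whole conditional distribution of a scalar response.

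Two further ideas come from optimisation. The quadratic form in our lower bound is a weighted version of the tridiagonal example of \citet{nesterov}, whose odd and even parts were divided between two machines by \citet{arjevani}. Those examples constrain algorithms with a limited number of steps. Our construction turns the number of steps into a sample size and places no restriction on the procedure. Our upper bound uses Peaceman--Rachford splitting \citep{lions,giselsson}, with iterates averaged as in \citet{he}.

\subsection{Notation}

Distances in the cube are measured in the supremum norm, and $W_1$ is the corresponding Wasserstein distance. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(f)$, and $E_Sg=\bbE\{g(X)\mid X_S\}$. The larger of $\sup|g|$ and the $\beta$-H\"older constant of $g$ is denoted by $\|g\|_{(\beta)}$. The positive constants $c,C,n_0$ depend only on $d,\beta,L,\lambda_0$ and may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$.

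\section{Problem formulation and main result}\label{sec:main}

For $\beta\in(0,1]$ and $L>0$, let $\cF(\beta,L)$ be the set of densities with the following property.
\begin{itemize}
\item[(W)] For each $S\in\bbS$ there is a version $K_S(x,\cdot)$ of the law of $X_{S^c}$ given $X_S=x$ such that
\[
 W_1\bigl(K_S(x,\cdot),K_S(x',\cdot)\bigr)\leq L\|x-x'\|_\infty^\beta
\]
for all $x,x'$ in a set that contains $X_S$ almost surely.
\end{itemize}
By Kantorovich duality, (W) says that the regression on $X_S$ of each $1$-Lipschitz function of $X_{S^c}$ is $\beta$-H\"older with constant $L$. It is condition (A2) of \citet{berrett} with $W_1$ in place of total variation, and on the cube it is implied by (A2).

We measure the distance from efficiency by
\[
 \cR(a)=\inf_{\tilde\theta}\sup_{f\in\cF(\beta,L)}\frac{N\,\bbE_f\{(\tilde\theta-\theta)^2\}-V(f)}{1+V(f)},
\]
where the infimum is over all estimators. Since $V(f)\leq1/p$, the denominator matters only when $p\rightarrow0$. The answer involves the two quantities
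\[
 \kappa=\log\frac{1+\sqrt p}{1-\sqrt p}\qquad\text{and}\qquad M_n=\frac{\log\log n}{\log(1/\beta)}.
\]
By the \emph{two-covariate problem} we mean the case where $X=(X_1,X_2,Y)$, $a(X)=Y$, $\bbS=\{\{1\},\{2\}\}$ and $n_{\{1\}}=n_{\{2\}}\geq n$. This is the design used in the simulations of \citet{berrett}.

\begin{thm}\label{thm:main}
Let $\beta\in(0,1)$, $L>0$ and $n\geq n_0$.
\begin{itemize}
\item[(i)] For every $\bbS$ and every $a\in\cA$,
\[
 \cR(a)\leq\frac{C}{\sinh^2(\kappa M_n)} .
\]
This is attained by an unbiased estimator that does not depend on $\beta$ or $L$.
\item[(ii)] In the two-covariate problem,
\[
 \cR(a)\geq\frac{c}{\sinh^2(\kappa M_n)} ,
\]
even if the supremum defining $\cR(a)$ is restricted to densities with $V(f)\leq1$.
\end{itemize}
\end{thm}

For fixed $p$, part (i) extends the efficiency theorem of \citet{berrett}, in the present model, from (A2) to (W). In the two-covariate problem the two parts together give
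\[
 \cR(a)\asymp(\log n)^{-\gamma},\qquad \gamma=\frac{4\,\mathrm{artanh}\sqrt p}{\log(1/\beta)},
\]
whenever $\kappa M_n\geq1$. For example, $\gamma\approx1.28$ when $\beta=1/2$ and each incomplete sample has size $10n$. The constants do not depend on $p$, so in this problem $\cR(a)\rightarrow0$ if and only if $N/n=o((\log\log n)^2)$. Beyond that threshold the excess dominates the efficiency bound.

\begin{cor}\label{cor:mse}
In the two-covariate problem with $\beta\in(0,1)$, $L>0$ and $n\geq n_0$,
\[
 \inf_{\tilde\theta}\ \sup_{f\in\cF(\beta,L):\,V(f)\leq1}\bbE_f\{(\tilde\theta-\theta)^2\}\asymp\frac1N+\frac1{n(\log\log n)^2}.
\]
\end{cor}

Every distribution in this supremum has efficiency bound at most $1/N$. Even so, unlimited incomplete data improve on the rate $1/n$ only by a factor $(\log\log n)^2$. The corresponding risk for monotonic patterns is at most $1/N+Cn^{-1-\beta/(8d)}$, by Theorem~\ref{thm:structures}(i) below.

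These are worst-case statements, and the least favourable densities depend on $n$. Like \citet{berrett}, we do not assume that densities are bounded above or below, and our construction uses this freedom.

\section{Lower bound}\label{sec:lower}

In this section the data consist of $n$ copies of $(X_1,X_2)$, $n_1=\lambda_1n$ copies of $X_1$ and $n_2=\lambda_2n$ copies of $X_2$. We allow $n_1\neq n_2$, and estimators may be randomised. We take $\beta\in(0,1]$ and $L\geq98$. When $\beta<1$, smaller values of $L$ will be handled by rescaling.

\subsection{A multiscale family of distributions}

The only interval of generation $0$ is $[0,1]$, and intervals of generation $j$ have length $h_j$. Cut each interval of generation $j$ into seven equal parts. Call the second and sixth parts \emph{marked intervals} of generation $j$, and cut the fourth part into $b_j$ intervals of generation $j+1$, where
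\[
 h_0=1,\qquad b_j=\bigl\lfloor (L/49)\,h_j^{1-1/\beta}\bigr\rfloor,\qquad h_{j+1}=\frac{h_j}{7b_j}.
\]
Fix $J\geq2$. In generations $1,\ldots,J-1$, give each second part the label $-1$ and each sixth part the label $+1$. A \emph{labelling} is an assignment of labels $\pm1$ to the marked intervals of generation $J$, such that each label occurs the same positive number of times in every interval of generation $J-1$.

Given a labelling and a positive mass function $P$ on $\{0,\ldots,J-1\}\times\{-1,1\}$, generate $(X_1,X_2)$ as follows. Draw $(Z,\sigma)$ from $P$. The \emph{level} of $X_1$ is the even element of $\{Z,Z+1\}$, and the level of $X_2$ is the odd element. Given $(Z,\sigma)$ the two coordinates are independent. A coordinate at level $j\geq1$ is uniform on the marked intervals of generation $j$ with label $\sigma$. A coordinate at level $0$ is uniform on the two marked intervals of generation $0$. Let $\mathcal P_J$ be the family of all such distributions, and put
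\begin{equation}\label{eq:Y}
 a_0=\sigma\mathbf 1_{\{Z=0\}},\qquad \mu=\bbE\,a_0,\qquad Y=\frac{2+a_0+U/N}{4},
\end{equation}
where $U$ is independent and uniform on $[-1,1]$. The noise is there only to give $(X_1,X_2,Y)$ a density. The \emph{state} $\xi_i$ of $X_i$ is the pair formed by its level and $\sigma$, with $\sigma$ deleted at level $0$. For a given labelling, $\xi_i$ is a function of $X_i$.

\begin{lemma}\label{lem:family}
\begin{itemize}
\item[(i)] For each member of $\mathcal P_J$, both $(X_1,X_2)$ and $(X_1,X_2,Y)$ satisfy (W) with $\bbS=\{\{1\},\{2\}\}$.
\item[(ii)] There is a Lipschitz function from $[0,1]^2$ to $[-1,1]$, depending only on $L$, whose value at $(X_1,X_2)$ is $a_0$.
\item[(iii)] We have $a_0=\alpha_1(\xi_1)+\alpha_2(\xi_2)$ for functions with $|\alpha_1|,|\alpha_2|\leq1$.
\item[(iv)] If $\beta<1$, then $b_j\geq\exp\{(1-\beta)\beta^{-j}\}$ for $j\geq1$.
\end{itemize}
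\end{lemma}

The additive representation in (iii) uses the sign at every level, because the term needed at level $j$ has to be cancelled at level $j+1$. By (iv), after $M_n+C$ levels there are too many marked intervals for their labels to be learned.

\subsection{Minimax lower bounds}

We first compute the value of knowing the signs at level $J$. Put $\rho_i=\lambda_i/(1+\lambda_i)$ and define $\kappa_{12}>0$ by $\cosh\kappa_{12}=(\rho_1\rho_2)^{-1/2}$. If $\lambda_1=\lambda_2$ then $\kappa_{12}=\kappa$. Let
\[
 \nu=\min(J,\coth\kappa_{12}),\qquad P_0(j,\sigma)=\frac{\omega_j}2,\qquad \omega_j\propto\frac1{(j+\nu)(j+\nu+1)}\quad(0\leq j<J).
\]
The \emph{coarse state} $\xi_i^\circ$ is $\xi_i$ with $\sigma$ deleted at level $J$ as well. Consider~\eqref{eq:L} with $a=a_0$ under $P_0$. Write $\cL_1$ for its minimum over functions $\alpha_i(\xi_i)$, and $\cL_0$ for its minimum over functions $\alpha_i(\xi_i^\circ)$.

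\begin{prop}\label{prop:gap}
We have $\cL_0-\cL_1\geq e^{-2\kappa_{12}J}/(4\nu^2\cosh\kappa_{12})$.
\end{prop}

Uniform weights $\omega_j$ would lose a factor $J$ here when $\lambda_1,\lambda_2$ are fixed. The next result converts the gap into a bound for arbitrary estimators. It relies on Lemma~\ref{lem:family}(i) holding for \emph{every} $P$, so that the least favourable submodel of the coarse problem stays inside the smoothness class.

\begin{prop}\label{prop:vt}
Suppose that $b_0\cdots b_{J-1}\geq N^4$ and $n^{1/3}\geq82J^2$. For every estimator $T$ of $\mu$ there is a member of $\mathcal P_J$ at which, with $\cL^*$ computed for $a=a_0$,
\[
 n\,\bbE\{(T-\mu)^2\}-\cL^*\geq\frac{e^{-2\kappa_{12}J}}{8\nu^2\cosh\kappa_{12}}-\frac{42J^2}{n^{1/3}}\Bigl(\frac1{\lambda_1}+\frac1{\lambda_2}\Bigr)-\frac{4n}{N^2}.
\]
\end{prop}

When $N$ is extremely large, the first hypothesis forces $J$ to be too large. We then use a second argument, in which the incomplete samples carry no information at all.

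\begin{prop}\label{prop:lecam}
Suppose that $b_{J-1}\geq100n^2$. There is a subfamily of $\mathcal P_J$ on which the marginal laws of $X_1$ and $X_2$ are constant, and on which every estimator of $\mu$ has maximum mean squared error at least $1/(256nJ^2)$.
\end{prop}

This bound therefore holds even when both marginal distributions are known, as they are in \citet{brw}.

\section{Upper bound}\label{sec:upper}

We return to general $\bbS$. Write $\tilde a=a-\theta$ and let $u=\tilde a-\sum_S\alpha_S^*$ be the efficient influence function. Expanding~\eqref{eq:L} about its minimiser gives
\begin{equation}\label{eq:stat}
 \alpha_S^*=\lambda_SE_Su,\qquad \cL(\alpha)-\cL^*=Q(\alpha-\alpha^*),\qquad Q(\delta)=\Bigl\|\sum_S\delta_S\Bigr\|^2+\sum_S\frac{\|\delta_S\|^2}{\lambda_S}.
\end{equation}

\subsection{Smooth approximation of the influence function}

Put $w_S=\lambda_S/\Lambda$ and $r=e^{-\kappa}$. For a tuple $y=(y_S:S\in\bbS)$ of functions on $[0,1]^d$, write $\bar y=\sum_Sw_Sy_S$ and define
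\begin{equation}\label{eq:Phi}
 z_S(y)=2\bar y-y_S+\tilde a,\qquad \Phi(y)_S=\tilde a+r(I-2E_S)z_S(y).
\end{equation}
This is a Peaceman--Rachford step, and $\alpha^*$ can be read off from its fixed point. Each step contracts by exactly $r$, so we can smooth the iterates between steps at the cost of only a constant factor overall. This leads to the following result.

\begin{prop}\label{prop:approx}
Let $f\in\cF(\beta,L)$, $a\in\cA$ and let $M\geq1$ be an integer. There exists $\alpha$ such that
\[
 \frac{\cL(\alpha)-\cL^*}{p}\leq\frac{C\{1+V(f)\}}{\sinh^2(\kappa M)}\quad\text{and}\quad
 \max_S\|\alpha_S\|_{(\beta)}\leq\begin{cases}\exp(C\beta^{-M})&\text{if }\beta<1,\\ \{13(1+L)\}^M&\text{if }\beta=1.\end{cases}
\]
\end{prop}

\subsection{A cross-fitted histogram estimator}

The iteration is needed only in the analysis. Divide each axis into $q=\lceil n^{1/(2d)}\rceil$ equal intervals. Let $\mathcal G$ be the set of tuples $\alpha$ for which each $\alpha_S$ is constant on the resulting cells of $[0,1]^S$ and bounded in absolute value by $n^{1/16}$. Split $\cD$ into parts $\cD^{(1)},\cD^{(2)}$ of sizes $\lceil n/2\rceil,\lfloor n/2\rfloor$. For $\ell=1,2$, obtain $\hat\alpha^{(\ell)}$ by minimising
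\begin{equation}\label{eq:erm}
 \sum_{x\in\cD^{(\ell)}}\Bigl[\Bigl\{a(x)-\vartheta-\sum_S\alpha_S(x_S)\Bigr\}^2+\sum_S\frac{\alpha_S(x_S)^2}{\lambda_S}\Bigr]
\end{equation}
over $\vartheta\in[0,1]$ and $\alpha\in\mathcal G$. This is a finite-dimensional convex quadratic programme. Let $\hat\theta_\ell$ be the right-hand side of~\eqref{eq:oracle} with $\hat\alpha^{(\ell)}$ in place of $\alpha^*$ and with the first average taken over $\cD^{(3-\ell)}$. Our estimator is
\[
 \hat\theta=\frac{|\cD^{(2)}|}{n}\,\hat\theta_1+\frac{|\cD^{(1)}|}{n}\,\hat\theta_2 .
\]

\begin{prop}\label{prop:erm}
For every density $f$, every $a\in\cA$ and $n\geq2$, the estimator $\hat\theta$ is unbiased and
\[
 n\,\bbE\{(\hat\theta-\theta)^2\}-\cL^*\leq4\inf\Bigl\{\cL(\alpha)-\cL^*:\max_S\|\alpha_S\|_{(\beta)}\leq n^{\beta/(16d)}\Bigr\}+Cn^{-\beta/(8d)} .
\]
\end{prop}

We have not optimised the powers of $n$. When $\beta<1$, changing them alters the number of available iterations only by a constant.

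\section{Extensions}\label{sec:ext}

\subsection{General structures}

Let $N_i$ be the number of cases, complete or not, that record variable $i$, and let $N_{ij}$ be the number that record both $i$ and $j$. A pair with $N_{ij}<\min(N_i,N_j)$ exists if and only if $\bbS$ is not monotonic. For such a pair define $\kappa_{ij}>0$ by
\[
 \frac1{\cosh^2\kappa_{ij}}=\Bigl(1-\frac{N_{ij}}{N_i}\Bigr)\Bigl(1-\frac{N_{ij}}{N_j}\Bigr).
\]

\begin{thm}\label{thm:structures}
Let $\beta\in(0,1)$, $L>0$ and $n\geq n_0$.
\begin{itemize}
\item[(i)] If $\bbS$ is monotonic, then $\bbE_f\{(\hat\theta-\theta)^2\}\leq V(f)/N+Cn^{-1-\beta/(8d)}$ for all $f\in\cF(\beta,L)$ and $a\in\cA$.
\item[(ii)] If $\max_S\lambda_S\leq\lambda_0$ and $N_{ij}<\min(N_i,N_j)$, then
\[
 \sup_{a\in\cA}\cR(a)\geq c\,(\log n)^{-2\kappa_{ij}/\log(1/\beta)} .
\]
\item[(iii)] If the conditions of (ii) hold and $|\bbS|=2$, then the reverse inequality holds with $C$ in place of $c$.
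\end{itemize}
\end{thm}

Together with Theorem~\ref{thm:main}(i), this gives a dichotomy for comparable sample sizes. The worst-case excess risk is polynomially small for monotonic structures, and lies between two negative powers of $\log n$ for all others. The two exponents agree if each pattern contains exactly one of $i,j$ and $N_i=N_j$, since then $\kappa_{ij}=\kappa$. We have not determined the exponent for general collections of three or more patterns.

\subsection{Lipschitz regressions}

When $\beta=1$, repeated regression preserves the H\"older exponent. The Lipschitz constant can still grow geometrically, and this is enough to make the influence function rough. The following singular distribution shows the effect in closed form.

\begin{eg}
Let $U$ be uniform on $[0,1]$, let $U'=1-|2U-1|$, and let $(X_1,X_2)$ equal $(U,U')$ or $(U',U)$ with equal probabilities. Given one coordinate $x$, the other equals $1-|2x-1|$, $x/2$ or $1-x/2$ with probabilities $1/2,1/4,1/4$. Hence (W) holds with $\beta=1$ and $L=5/4$. Regression maps $e_j(x)=\cos(2^j\pi x)$ to $(e_{j-1}+e_{j+1})/2$ for $j\geq1$, and maps $e_0$ to $e_1/2$. If $a(x)=e_0(x_1)+e_0(x_2)$ and $\lambda_{\{1\}}=\lambda_{\{2\}}=\lambda$, then~\eqref{eq:stat} is solved by
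\[
 u(x)=v(x_1)+v(x_2),\qquad v(x)=\frac{2r}{\lambda}\sum_{j=0}^\infty(-r)^j\cos(2^j\pi x).
\]
For $\lambda\geq4$ we have $r\geq1/2$, and $v$ is a nowhere differentiable Weierstrass function \citep[Section~V.1]{katznelson}.
\end{eg}

In the minimax problem, the role of $\log\log n$ is now played by $\log n$.

\begin{thm}\label{thm:lip}
Consider the two-covariate problem with $\beta=1$, $L\geq98$, $n\geq n_0$, $N\leq n^3$ and $\kappa\leq(\log L)/800$. With $M=\log n/\log L$,
\[
 \frac{c}{\sinh^2(100\kappa M)}\leq\cR(a)\leq\frac{C}{\sinh^2(\kappa M/100)} .
\]
The minimax mean squared error over $\{f\in\cF(1,L):V(f)\leq1\}$ has order $1/N+1/(n\log^2n)$.
\end{thm}

For fixed $p$ in this range the excess risk is therefore polynomially small, with an exponent of order $\sqrt p/\log L$. Here we determine the exponent only up to a universal constant.

\begin{thebibliography}{99}
\bibitem[Arjevani and Shamir(2015)]{arjevani} Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{Adv. Neural Inf. Process. Syst.}, 28.
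\bibitem[Berrett(2024)]{berrett} Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
\bibitem[Bickel et al.(1991)]{brw} Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.}, 19, 1316--1346.
\bibitem[Dombry et al.(2023)]{dombry} Dombry, C., Modeste, T. and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
\bibitem[Giselsson and Boyd(2017)]{giselsson} Giselsson, P. and Boyd, S. (2017). Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62, 532--544.
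\bibitem[He and Yuan(2012)]{he} He, B. and Yuan, X. (2012). On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM J. Numer. Anal.}, 50, 700--709.
\bibitem[Katznelson(2004)]{katznelson} Katznelson, Y. (2004). \emph{An Introduction to Harmonic Analysis}, 3rd edition. Cambridge University Press.
\bibitem[Lions and Mercier(1979)]{lions} Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 964--979.
\bibitem[Liu et al.(2024)]{liu} Liu, L., Mehta, R., Pal, S. and Harchaoui, Z. (2024). The benefits of balance: from information projections to variance reduction. arXiv:2408.15065.
\bibitem[Nesterov(2004)]{nesterov} Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.
\bibitem[Ritov and Bickel(1990)]{rb} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18, 925--938.
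\bibitem[Robins et al.(2008)]{robins08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\bibitem[Robins and Ritov(1997)]{rr} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16, 285--319.
\bibitem[Robins et al.(1994)]{rrz} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 846--866.
\bibitem[Tsiatis(2006)]{tsiatis} Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.
\bibitem[Xu et al.(2025)]{xu} Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.
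\bibitem[Zhang et al.(2019)]{zhang} Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. \emph{Ann. Statist.}, 47, 2538--2566.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

We will often use the elementary bounds
\begin{equation}\label{eq:sinh}
 2\sqrt p\leq\kappa\leq C\sqrt p,\qquad \tfrac13e^x\min(1,x)\leq\sinh x\leq e^x\min(1,x)\quad(x>0).
\end{equation}
They imply that $\sinh(\kappa M)\asymp\sinh(\kappa M_n)$ when $|M-M_n|\leq C$ and $n\geq n_0$.

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
The definition of $b_j$ gives $h_{j+1}/7\geq h_j^{1/\beta}/L$, and hence
\begin{equation}\label{eq:scales}
 h_j\leq L(h_{j+1}/7)^\beta\qquad(j\geq0).
\end{equation}

(i) The conditional law of the other variables given $X_i=x$ depends only on the state of $x$. Let $x,x'$ have different states, with levels $j\leq j'$. The point $x$ lies in a marked interval of generation $j$. The two neighbouring parts contain no marked intervals, so $|x-x'|\geq h_j/7$.

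If $j\leq1$, the Wasserstein distance between the two conditional laws is at most $1=h_0$, and $h_0\leq L|x-x'|^\beta$ by~\eqref{eq:scales}. If $j\geq2$, then under both conditional laws $a_0=0$ and the other covariate has level at least $j-1$. Since $j-1\leq J-1$, both laws of that covariate divide their mass equally among the intervals of generation $j-1$. We couple them within these intervals and use the same $U$. The distance is then at most $h_{j-1}\leq L|x-x'|^\beta$, again by~\eqref{eq:scales}.

(ii) If $a_0=0$ then $X_1\in[3/7,4/7]$. If $a_0=\pm1$ then $X_1$ lies in a marked interval of generation $0$, and $X_2$ lies in one of generation $1$ with label $\pm1$. These three subsets of the square depend only on $L$ and are at distance at least $h_1/7$ from each other. Take a Lipschitz extension and truncate it to $[-1,1]$.

(iii) Take $\alpha_2=\sigma$. Take $\alpha_1=-\sigma$, except at level $0$ where $\alpha_1=0$.

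(iv) As $L\geq98$, we have $b_j\geq h_j^{1-1/\beta}$ and so $h_{j+1}\leq h_j^{1/\beta}/7$. Thus $h_j\leq\exp(-\beta^{1-j})$ for $j\geq1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
In this proof write $\kappa$ for $\kappa_{12}$ and put $\tau=\tanh\kappa$. The unnormalised weights sum to at most $1/\nu$, and $1\leq\nu\leq J$, so
\begin{equation}\label{eq:omega}
 \min_j\omega_j=\omega_{J-1}\geq\frac{\nu}{(J+\nu)^2}\geq\frac1{4J^2}.
\end{equation}
By symmetry and strict convexity, both minimisers are odd in $\sigma$, and so they vanish wherever $\sigma$ is deleted. Let $\rho_{(j)}$ be $\rho_1$ for even $j$ and $\rho_2$ for odd $j$. Write the value of an odd function at level $j\geq1$ as $(-1)^{j+1}\sigma\rho_{(j)}^{1/2}x_j$, and fix $x_0=\rho_1^{-1/2}$. On $\{Z=j\}$ the residual is $\pm(\rho_{(j)}^{1/2}x_j-\rho_{(j+1)}^{1/2}x_{j+1})$. The objective is therefore $F(x)-\omega_0/\lambda_1$, where
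\[
 F(x)=\sum_{j=0}^{J-1}\omega_j\Bigl(x_j^2+x_{j+1}^2-\frac{2x_jx_{j+1}}{\cosh\kappa}\Bigr).
\]
Let $x$ minimise $F$ over $x_1,\ldots,x_J$, and let $x^\circ$ do so subject to $x_J^\circ=0$. Then $\cL_0-\cL_1=F(D)$, where $D=x-x^\circ$ has $D_0=0$ and $D_J=x_J$.

The $j$th bracket in $F(D)$ is at least $(D_{j+1}-D_j)^2/\cosh\kappa$. It is also at least $\tau(D_{j+1}^2-D_j^2)$, because the difference is $(\sqrt{1+\tau}\,D_j-\sqrt{1-\tau}\,D_{j+1})^2$. Summing each of these bounds over $j$ gives
\begin{equation}\label{eq:trace}
 F(D)\geq\omega_{J-1}x_J^2\max\Bigl(\frac1{J\cosh\kappa},\tau\Bigr)\geq\frac{\omega_{J-1}x_J^2}{\nu\cosh\kappa}.
\end{equation}

It remains to bound $x_J$ from below. With $s=j+\nu$, the first-order conditions are
\begin{equation}\label{eq:rec}
 x_j\cosh\kappa=\frac{s+1}{2s}x_{j-1}+\frac{s-1}{2s}x_{j+1}\quad(1\leq j<J),\qquad x_J\cosh\kappa=x_{J-1}.
\end{equation}
Define $\phi_j=e^{-\kappa j}\{1+\tau(j+\nu)\}/(1+\tau\nu)$. The identity
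\[
 (s+1)\{1+\tau(s-1)\}e^{\kappa}+(s-1)\{1+\tau(s+1)\}e^{-\kappa}=2s(1+\tau s)\cosh\kappa
\]
shows that $\phi$ satisfies the first equation in~\eqref{eq:rec} for every $j\geq1$. Moreover $\phi_{j+1}/\phi_j\leq(1+\tau)e^{-\kappa}\leq1$, so this equation at $j=J$ gives $\phi_J\cosh\kappa\leq\phi_{J-1}$. Finally, $\phi_0=1\leq x_0$.

Suppose that $x-\phi$ had a negative minimum, necessarily at some $j\geq1$. Then $(x_j-\phi_j)\cosh\kappa$ would be at least an average of neighbouring values of $x-\phi$, and hence at least $x_j-\phi_j$. This is impossible because $\cosh\kappa>1$. Therefore
\[
 x_J\geq\phi_J\geq\frac{J+\nu}{2\nu}e^{-\kappa J},
\]
where the last step is checked separately for $\nu=J$ and $\nu=1/\tau$. Substituting this and~\eqref{eq:omega} into~\eqref{eq:trace} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vt}]
We may assume that $|T|\leq1$. Let $u=u(Z,\sigma)$ be the residual at the minimiser defining $\cL_0$. Write $\bbE_0$ for expectation under $P_0$, and $u_i=\bbE_0(u\mid\xi_i^\circ)$. The first-order conditions give $u+\lambda_1u_1+\lambda_2u_2=a_0$. It follows that $\bbE_0u=0$ and
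\[
 \bbE_0(a_0u)=\bbE_0(u^2)+\lambda_1\bbE_0(u_1^2)+\lambda_2\bbE_0(u_2^2)=\cL_0 .
\]
Since $|u|$ depends only on $Z$, \eqref{eq:omega} gives $\max u^2\leq4J^2\cL_0$. Put $\epsilon=n^{-1/3}$ and $t_0=\epsilon/\max|u|$, and define $P_t=(1+tu)P_0$ for $|t|\leq t_0$. Under $P_t$ we have $\mu=t\cL_0$. For any labelling, we can recentre the minimiser defining $\cL_1$ and use $P_t\leq(1+\epsilon)P_0$ to see that
\begin{equation}\label{eq:tilt}
 \cL^*\leq(1+\epsilon)\cL_1 .
\end{equation}

Now choose the labelling at random. Independently in each of the $b_0\cdots b_{J-1}$ intervals of generation $J$, give the two marked intervals opposite labels, in a uniformly random order. A coordinate at level $J$ is generated by picking an interval of generation $J$ uniformly, and then taking its marked interval with label $\sigma$. There are at most $N$ such coordinates in the data. With probability at least $1-N^{-2}$ no interval is picked twice. On this event the choices between left and right are independent fair coins, independent of all the $(Z,\sigma)$.

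The law of the data, averaged over labellings, is thus within total variation distance $N^{-2}$ of the law under which each coordinate at level $J$ is uniform on all marked intervals of generation $J$. Passing to the latter law changes the risk of $T$ by at most $4/N^2$. Under it, the data can be simulated without knowledge of $t$ from $n$ draws of $(Z,\sigma)$, $n_1$ draws of $\xi_1^\circ$ and $n_2$ draws of $\xi_2^\circ$. These draws have Fisher information
\[
 I(t)=n\,\bbE_0\frac{u^2}{1+tu}+\sum_{i=1}^2n_i\,\bbE_0\frac{u_i^2}{1+tu_i}\leq\frac{n\cL_0}{1-\epsilon}.
\]

Give $t$ the prior density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$. The van Trees inequality \citep{gill} states that the Bayes squared-error risk for $t$ in this smooth finite model is at least $\{\sup_tI(t)+\pi^2/t_0^2\}^{-1}$. Hence, for some $t$ and some labelling,
\[
 n\,\bbE\{(T-\mu)^2\}+\frac{4n}{N^2}\geq\cL_0\Bigl(\frac1{1-\epsilon}+\frac{40J^2}{n\epsilon^2}\Bigr)^{-1}\geq(1-41J^2\epsilon)\cL_0 .
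\]
Subtracting~\eqref{eq:tilt} and using $41J^2\epsilon\leq1/2$, we obtain
\[
 n\,\bbE\{(T-\mu)^2\}-\cL^*\geq\tfrac12(\cL_0-\cL_1)-42J^2\epsilon\cL_1-4n/N^2 .
\]
Lemma~\ref{lem:family}(iii) gives $\cL_1\leq1/\lambda_1+1/\lambda_2$, and the result follows from Proposition~\ref{prop:gap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lecam}]
Write $b=b_{J-1}$ and choose $t\in[n^{-1/2}/8,n^{-1/2}/4]$ such that $tb$ is an integer. Let
\begin{equation}\label{eq:Ppm}
 P_\pm(j,\sigma)=\frac{1\pm t\sigma(-1)^j}{2J},
\end{equation}
so that $\mu=\pm t/J$. Each interval of generation $J-1$ contains $2b$ marked intervals of generation $J$. Under $P_\pm$, choose a labelling uniformly from those that give label $\sigma$ to exactly $b\{1\pm t\sigma(-1)^{J-1}\}$ of them.

Levels $0$ and $J$ each have probability $1/J$, as does each state at levels $1,\ldots,J-1$. By the choice of labelling, all marked intervals of generation $J$ have the same probability. The two marginal laws therefore depend neither on the sign $\pm$ nor on the labelling, and the incomplete samples can be ignored.

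In the complete sample, condition on all the $(Z,\sigma)$ and on the intervals of generation $J-1$ that contain the coordinates at level $J$. Two such coordinates share a marked interval with probability at most $2/b$, so with probability at least $1-n^2/b$ no two do. On this event, by symmetry, their marked intervals form uniform samples without replacement from within the given intervals. Each of the two mixtures is therefore within total variation distance $n^2/b$ of the image of $P_\pm^{\otimes n}$ under a common Markov kernel.

The Kullback--Leibler divergence between $P_+$ and $P_-$ is $t\log\{(1+t)/(1-t)\}\leq3t^2$. By Pinsker's inequality, the distance between the mixtures is at most $(3nt^2/2)^{1/2}+2n^2/b\leq1/2$. Under one of the mixtures, the sign of any estimator is therefore wrong with probability at least $1/4$. Its maximum risk is at least $t^2/(4J^2)\geq1/(256nJ^2)$.
\end{proof}

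\subsection{Proofs for Section~\ref{sec:upper}}

The proof of Proposition~\ref{prop:approx} uses two facts about smoothness.

\begin{lemma}\label{lem:smooth}
\begin{itemize}
\item[(i)] If $f\in\cF(\beta,L)$ and $S\in\bbS$, then $E_Sg$ has a version on $[0,1]^S$ with $\|E_Sg\|_{(\beta)}\leq(1+L)\|g\|_{(1)}$.
\item[(ii)] If $\|g\|_{(\beta)}\leq H$ and $0<\eta\leq1\leq H$, there is a function $g'$ with $\sup|g-g'|\leq\eta$ and $\|g'\|_{(1)}\leq(H/\eta)^{1/\beta}$.
\end{itemize}
\end{lemma}

\begin{proof}
On the set in (W) we have $|E_Sg(x)-E_Sg(x')|\leq\|g\|_{(1)}(\|x-x'\|_\infty+L\|x-x'\|_\infty^\beta)$. A H\"older extension with the same constant, truncated at $\pm\sup|g|$, proves (i). For (ii), put $H'=(H/\eta)^{1/\beta}$ and $g'(x)=\inf_{x'}\{g(x')+H'\|x-x'\|_\infty\}$. This function is $H'$-Lipschitz and bounded by $H\leq H'$. Also $0\leq g-g'\leq\sup_{t\geq0}(Ht^\beta-H't)\leq\eta$, as is seen by considering $t\leq1/H'$ and $t>1/H'$ separately.
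\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Put $s=p^{-1/2}$, so that $\Lambda=s^2-1$ and $r=(s-1)/(s+1)$. Give tuples the norm $\|y\|_w^2=\sum_Sw_S\|y_S\|^2$, and note that $\|\bar y\|\leq\|y\|_w$. The maps $y\mapsto(2\bar y-y_S)_S$ and $y\mapsto((I-2E_S)y_S)_S$ are isometries, so $\Phi$ is a contraction with factor $r$. With $G_S(y)=(1-1/s)E_Sz_S(y)$, we can rewrite~\eqref{eq:Phi} as
\begin{equation}\label{eq:PhiG}
 \Phi(y)_S=\tilde a+rz_S(y)-(1+r)G_S(y).
\end{equation}

\emph{The fixed point.} Let $g_S^*=\Lambda E_Su$, so that $\alpha_S^*=w_Sg_S^*$ and $\tilde a=u+\bar g^*$. Define $y_S^*=su+\bar g^*-g_S^*$. Then $z_S(y^*)=(s+1)u+g_S^*$, which gives $G_S(y^*)=g_S^*$. By~\eqref{eq:PhiG}, $\Phi(y^*)=y^*$. Furthermore,
\[
 \|y^*\|_w^2\leq s^2\|u\|^2+\|g^*\|_w^2\leq s^2\bigl(\|u\|^2+\Lambda^{-1}\|g^*\|_w^2\bigr)=V(f).
\]

\emph{Smoothed iterates.} Start from $y^{(0)}=0$ and put $H_k=\max(1,\max_S\|y_S^{(k)}\|_{(1)})$. Lemma~\ref{lem:smooth}(i) gives versions with
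\[
 \|G_S(y^{(k)})\|_{(\beta)}\leq4(1+L)H_k,\qquad\|\Phi(y^{(k)})_S\|_{(\beta)}\leq13(1+L)H_k .
\]
Let $y^{(k+1)}=\Phi(y^{(k)})+\eta^{(k+1)}$. If $\beta=1$, take $\eta^{(k+1)}=0$, so that $H_k\leq\{13(1+L)\}^k$. If $\beta<1$, use Lemma~\ref{lem:smooth}(ii) to choose $\eta^{(k+1)}$ with $\sup|\eta_S^{(k+1)}|\leq(r/2)^{k+1}$ and
\[
 \beta\log H_{k+1}\leq\log H_k+\log\{13(1+L)\}+(k+1)\log(2/r).
\]
Multiplying by $\beta^k$ and summing shows that $\log H_k\leq C\beta^{-k}$. In both cases, the contraction property shows that $\delta^{(k)}=y^{(k)}-y^*$ satisfies
\begin{equation}\label{eq:contract}
 \|\delta^{(k)}\|_w\leq Dr^k,\qquad D=1+V(f)^{1/2}.
\end{equation}

\emph{Averaging.} Let $m=\min(M,\lceil s\rceil)$ and define
\[
 \alpha_S=\frac{w_S}{m}\sum_{k=M-m}^{M-1}G_S(y^{(k)}).
\]
These functions have the required H\"older norms. Put $\gamma^{(k)}=G(y^{(k)})-g^*$, and let $\gamma$ be the average of the $\gamma^{(k)}$ over the same range of $k$. By~\eqref{eq:stat},
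\[
 \cL(\alpha)-\cL^*=\|\bar\gamma\|^2+\Lambda^{-1}\|\gamma\|_w^2 .
\]
We have $\|\gamma^{(k)}\|_w\leq(1-1/s)\|\delta^{(k)}\|_w$ and $(1-1/s)^2/\Lambda\leq1/s^2\leq4/m^2$. The second term is thus at most $4D^2r^{2(M-m)}/m^2$.

For the first term, subtract~\eqref{eq:PhiG} at $y^*$ from~\eqref{eq:PhiG} at $y^{(k)}$ and average over $S$. This gives
\[
 (1+r)\bar\gamma^{(k)}=\bar\delta^{(k)}-\bar\delta^{(k+1)}-(1-r)\bar\delta^{(k)}+\bar\eta^{(k+1)} .
\]
The first difference telescopes when we sum over $k$. Using~\eqref{eq:contract} and $(1-r)m\leq2$, we find that $\|\bar\gamma\|\leq5Dr^{M-m}/m$. Since $\kappa m\leq2\kappa s\leq C$, it follows from~\eqref{eq:sinh} that
\[
 \frac{\cL(\alpha)-\cL^*}{p}\leq\frac{29D^2s^2e^{-2\kappa(M-m)}}{m^2}\leq\frac{CD^2e^{-2\kappa M}}{\min(1,\kappa M)^2}\leq\frac{CD^2}{\sinh^2(\kappa M)} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
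Adding constants to the $\hat\alpha_S^{(\ell)}$ does not change $\hat\theta$. Let $\delta_S^{(\ell)}=\hat\alpha_S^{(\ell)}-\int\hat\alpha_S^{(\ell)}f-\alpha_S^*$ and $m_\ell=|\cD^{(3-\ell)}|$. Then $\hat\theta-\theta^*=R_1+R_2$, where
\[
 R_\ell=\sum_S\Bigl\{\frac{m_\ell}{n\,n_S}\sum_{x\in\cD_S}\delta_S^{(\ell)}(x)-\frac1n\sum_{x\in\cD^{(3-\ell)}}\delta_S^{(\ell)}(x_S)\Bigr\}.
\]
Given $\cD^{(\ell)}$, the variable $R_\ell$ has mean zero and variance at most $m_\ell Q(\delta^{(\ell)})/n^2$. Its conditional covariance with $\theta^*$ is $m_\ell n^{-2}\sum_S\langle\alpha_S^*/\lambda_S-u,\delta_S^{(\ell)}\rangle$, which vanishes by~\eqref{eq:stat}. So $\hat\theta$ is unbiased and
\begin{equation}\label{eq:crossfit}
 n\,\bbE\{(\hat\theta-\theta)^2\}-\cL^*=n\,\bbE\{(R_1+R_2)^2\}\leq2\max_\ell\bbE\,Q(\delta^{(\ell)}).
\end{equation}

The summand in~\eqref{eq:erm} has the form $a^2+aG_1+G_2$, where $G_1,G_2$ are bounded by $Cn^{1/8}$ and constant on each of the $q^d$ cells of $[0,1]^d$. For a cell $B$, the sample means of $a\mathbf 1_B$ and $\mathbf 1_B$ over $\cD^{(\ell)}$ have standard deviation at most $C\{\mathbb P(X\in B)/n\}^{1/2}$. We sum over cells and apply the Cauchy--Schwarz inequality. The expected supremum, over $(\vartheta,\alpha)$, of the sampling error in the mean of $aG_1+G_2$ is then at most $Cn^{1/8}(q^d/n)^{1/2}\leq Cn^{-1/8}$.

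The expectation of the summand equals $\cL(\alpha)$ when $\vartheta=\theta$, and is always at least the value of $\cL$ at the centred version of $\alpha$. Hence
\[
 \bbE\,Q(\delta^{(\ell)})\leq\inf_{\alpha'\in\mathcal G}Q(\alpha'-\alpha^*)+Cn^{-1/8}.
\]
If $\max_S\|\alpha_S\|_{(\beta)}\leq n^{\beta/(16d)}$, then evaluating $\alpha$ at the centres of the cells gives $\alpha'\in\mathcal G$ with $\sup|\alpha_S'-\alpha_S|\leq n^{-7\beta/(16d)}$. For this choice, $Q(\alpha'-\alpha^*)\leq2Q(\alpha-\alpha^*)+Cn^{-7\beta/(8d)}$. The result now follows from~\eqref{eq:crossfit}.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:main} and~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Since $\beta^{-M_n}=\log n$, there is an integer $M\geq1$ with $|M-M_n|\leq C$ for which the H\"older norms in Proposition~\ref{prop:approx} are at most $n^{\beta/(16d)}$. Propositions~\ref{prop:approx} and~\ref{prop:erm} give
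\[
 N\,\bbE\{(\hat\theta-\theta)^2\}-V(f)\leq\frac{C\{1+V(f)\}}{\sinh^2(\kappa M_n)}+\frac{Cn^{-\beta/(8d)}}p .
\]
By~\eqref{eq:sinh} we have $\sinh^2(\kappa M_n)/p\leq CM_n^2e^{2\kappa M_n}\leq C(\log n)^C$, so the second term can be absorbed into the first.

(ii) Multiplying all coordinates by $\varsigma\in(0,1]$ maps $\cF(\beta,98)$ into $\cF(\beta,98\varsigma^{1-\beta})$, and multiplies risks and $V(f)$ by $\varsigma^2$. We may therefore take $L=98$.

Let $f$ be the density of $(X_1,X_2,Y)$ obtained from a member of $\mathcal P_J$ and~\eqref{eq:Y}. It lies in $\cF(\beta,L)$ by Lemma~\ref{lem:family}(i). As in Section~\ref{sec:lower}, let $\cL^*$ refer to $a_0$. By Lemma~\ref{lem:family}(iii) we have $\cL^*\leq2/\lambda_1\leq6p$, and so
\begin{equation}\label{eq:V1}
 V(f)\leq\frac{\cL^*+N^{-2}}{16p}\leq1 .
\end{equation}
By Lemma~\ref{lem:family}(ii), the responses can be simulated from the covariates. An estimator $\tilde\theta$ of $\bbE Y$ thus yields a randomised estimator $T=4\tilde\theta-2$ of $\mu$, with $16$ times its risk. By Lemma~\ref{lem:family}(iv), we can choose $J$ with $|J-M_n|\leq C$ and $b_{J-1}\geq n^8$.

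Suppose first that $N\leq n^2$. We have $\cosh\kappa\leq2$ and $1/\nu\geq\max(1/J,\sqrt p)$. Proposition~\ref{prop:vt} and~\eqref{eq:V1} therefore provide an $f$ with
\begin{equation}\label{eq:final}
 16\bigl[N\,\bbE\{(\tilde\theta-\theta)^2\}-V(f)\bigr]\geq\frac{e^{-2\kappa J}}{16}\max\Bigl(1,\frac1{pJ^2}\Bigr)-\frac{252J^2}{n^{1/3}}-\frac5N .
\end{equation}
The first term is at least $c(\log n)^{-C}$, so it dominates the other two for $n\geq n_0$. By~\eqref{eq:sinh}, it is also at least $c/\sinh^2(\kappa M_n)$.

If $N>n^2$, then $1/p>n$. Proposition~\ref{prop:lecam} and~\eqref{eq:V1} provide an $f$ with
\[
 N\,\bbE\{(\tilde\theta-\theta)^2\}-V(f)\geq\frac1{4096\,pJ^2}-1\geq\frac c{pM_n^2}\geq\frac c{\sinh^2(\kappa M_n)} .
\]
In both cases $1+V(f)\leq2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
The upper bound follows from Theorem~\ref{thm:main}(i) and $\sinh^2(\kappa M_n)\geq4pM_n^2$.

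For the lower bound, first take $J=2$, a fixed labelling, and the mass functions~\eqref{eq:Ppm} with $t=N^{-1/2}/4$. After rescaling, both densities lie in the class by Lemma~\ref{lem:family}(i) and~\eqref{eq:V1}. The data can be simulated from $N$ draws of $(Z,\sigma)$, so the last paragraph of the proof of Proposition~\ref{prop:lecam} gives the lower bound $c/N$. This suffices when $\kappa M_n>1$, for then $1/(nM_n^2)\leq C/N$. When $\kappa M_n\leq1$, Theorem~\ref{thm:main}(ii) also gives the lower bound $c/\{N\sinh^2(\kappa M_n)\}\geq c/(nM_n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structures}]
(i) Write the patterns as $S_1\subset\cdots\subset S_m$ and put $S_0=\emptyset$. By \citet[Corollary~10]{berrett}, or directly from~\eqref{eq:stat},
\[
 \alpha^*_{S_j}=\sum_{k=1}^j\frac{\lambda_{S_j}}{1+\lambda_{S_k}+\cdots+\lambda_{S_m}}(E_{S_k}-E_{S_{k-1}})a .
\]
The coefficients are at most one, so $\|\alpha_{S_j}^*\|_{(\beta)}\leq2d(1+L)$ by Lemma~\ref{lem:smooth}(i). The infimum in Proposition~\ref{prop:erm} is therefore zero for $n\geq n_0$.

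(ii) After rescaling as before, we may take $L=98$. Let $(X_i,X_j)$ have a law in $\mathcal P_J$, and let the other coordinates be independent and uniform. For patterns containing exactly one of $i,j$, condition (W) follows from Lemma~\ref{lem:family}(i). For other patterns the conditional law is constant. By Lemma~\ref{lem:family}(ii), we have $a=1/2+c\,a_0\in\cA$ for a small constant $c$.

The data can be simulated from a bivariate experiment with sample sizes $N_{ij}$, $N_i-N_{ij}$ and $N_j-N_{ij}$. Let $\alpha_1,\alpha_2$ be optimal in that experiment, with residual $v$. In~\eqref{eq:L}, take $\alpha_S$ to be
\[
 \frac{n_Sv}{N_{ij}},\qquad\frac{n_S\alpha_1}{N_i-N_{ij}},\qquad\frac{n_S\alpha_2}{N_j-N_{ij}}\qquad\text{or}\qquad0,
\]
according as $S$ contains both of $i,j$, only $i$, only $j$ or neither. This shows that
\[
 \frac{V(f)}N\leq\frac{\|v\|^2}{N_{ij}}+\frac{\|\alpha_1\|^2}{N_i-N_{ij}}+\frac{\|\alpha_2\|^2}{N_j-N_{ij}},
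\]
and the right-hand side is the efficiency bound of the bivariate experiment.

Apply Proposition~\ref{prop:vt} to that experiment, with $J$ as in the proof of Theorem~\ref{thm:main}(ii). Its three sample sizes are of order $n$, so $\kappa_{ij}\asymp1$ and $\nu\leq C$, and the negative terms are negligible. As $V(f)\leq C$, we obtain $\cR(a)\geq ce^{-2\kappa_{ij}M_n}$, which is the claim.

(iii) Index the two patterns by $k=1,2$. Now $N_{ij}=n$, so $\tanh^2\kappa_{ij}=(1+\Lambda)/\{(1+\lambda_1)(1+\lambda_2)\}$. Put
\[
 \epsilon_1=\frac{1+\lambda_2}{2+\Lambda},\qquad\epsilon_2=1-\epsilon_1,\qquad s^2=\epsilon_1\epsilon_2(1+\Lambda),\qquad r_k=\frac{s-\epsilon_k}{s+\epsilon_k}.
\]
Then $s^2=\epsilon_k(\epsilon_k+\lambda_k)$ for both $k$. Also $s/(s^2+\epsilon_1\epsilon_2)=\tanh\kappa_{ij}$, which gives $r_1r_2=e^{-2\kappa_{ij}}$.

The operators $A_k=\epsilon_kI+\lambda_kE_k$ satisfy $(A_1+A_2)u=\tilde a$ and $(sI-A_k)(sI+A_k)^{-1}=r_k(I-2E_k)$. Hence $z_k^*=(sI+A_k)u$ defines a fixed point of
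\[
 (z_1,z_2)\mapsto\bigl(\tilde a+r_2(I-2E_2)z_2,\ \tilde a+r_1(I-2E_1)z_1\bigr).
\]
This map contracts the norm $(r_1\|z_1\|^2+r_2\|z_2\|^2)^{1/2}$ by the factor $e^{-\kappa_{ij}}$, and $r_1,r_2\geq c$. Starting from zero, run $M-1$ smoothed iterations as in the proof of Proposition~\ref{prop:approx}, with $e^{-\kappa_{ij}}$ in place of $r$. This produces functions with $\|z_k-z_k^*\|\leq Ce^{-\kappa_{ij}M}$ and $\|z_k\|_{(1)}\leq\exp(C\beta^{-M})$.

We have $\alpha_k^*=\lambda_kE_kz_k^*/(s+\epsilon_k+\lambda_k)$. Replacing $z_k^*$ by $z_k$ gives $\alpha$ with $Q(\alpha-\alpha^*)\leq Ce^{-2\kappa_{ij}M}$ and $\|\alpha_k\|_{(\beta)}\leq\exp(C\beta^{-M})$. Choose $M$ as in the proof of Theorem~\ref{thm:main}(i) and apply Proposition~\ref{prop:erm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
For the upper bound, use Proposition~\ref{prop:approx} with $\lfloor M/96\rfloor\geq M/100$ iterations. Since $13(1+L)\leq L^2$, the H\"older norms are at most $n^{1/48}$, as Proposition~\ref{prop:erm} requires. The remainder $Cn^{-1/24}/p$ can be absorbed, because $\sinh^2(\kappa M/100)/p\leq CM^2e^{\kappa M/50}$ and $\kappa M\leq(\log n)/800$.

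For the lower bound, note that $b_j=\lfloor L/49\rfloor\geq L^{1/8}$. Taking $J=\lceil96M\rceil\leq100M$ gives $b_0\cdots b_{J-1}\geq n^{12}\geq N^4$, so~\eqref{eq:final} holds. Its first term is at least $n^{-1/4}/16$ and so dominates the other two. By~\eqref{eq:sinh}, it is also at least $c/\sinh^2(100\kappa M)$. The densities used have $V(f)\leq1$, and the final claim follows as in the proof of Corollary~\ref{cor:mse}.
\end{proof}

\end{document}
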